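# The Cost of LISP Lists in Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The compiler of the neural language NEL performs CAR, CDR and CONS on lists over a finite alphabet in constant time. We ask what it costs to add APPEND, REVERSE and nesting. We consider sequential, non-recursive, on-line programs with a fixed number of list variables and unit-cost assignment. For flat lists the new operations cost a constant amortized factor: $T$ commands run in $O(T)$ ticks of a fixed saturated-linear network with rational weights, and in $O(T)$ steps of a multitape Turing machine. In contrast, no encoding that treats each variable separately has a constant-time APPEND. For lists nested to depth $d\ge2$, the optimal time is $T^{2-1/d}$ up to polylogarithmic factors, even with real weights.

## 1 Introduction

A compiler from programs to networks is most useful when the network is as fast as the program. Siegelmann (1994) gave such a compiler for the language NEL. The language includes lists with the operations of LISP, and four of these are compiled there explicitly: CAR, CDR, CONS and the test for emptiness. A list over a finite alphabet occupies one neuron, and each operation takes a bounded number of ticks.

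A LISP programmer also appends lists, reverses them, and stores them inside other lists. We ask which of these can be allowed without losing linear running time. For sequential, non-recursive, on-line programs the answer has three parts.

1. APPEND and REVERSE on flat lists can be allowed, together with unrestricted copying. The slowdown is an amortized constant, which depends on the alphabet and on the number of variables.
2. A constant-time APPEND is impossible if each list has its own code and each operation sees only the codes of its operands. Our compiler represents all the variables jointly.
3. Nesting cannot be allowed. At depth $d\ge2$, executing $T$ commands takes time $T^{2-1/d}$ in the worst case, up to polylogarithmic factors.

### 1.1 The Network Model

A network has a fixed number $N$ of neurons, a fixed initial state, and the update rule

$$x_i(t+1)=\sigma\Big(\sum_{j=1}^N a_{ij}x_j(t)+b_iu(t)+c_i\Big),\qquad \sigma(z)=\min(1,\max(0,z)).$$

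Three neurons, called *request*, *valid* and *data*, take only the values 0 and 1. When *request* is 1, the line $u$ carries the next input bit; otherwise it carries 0. When *valid* is 1, *data* is the next output bit.

The network *executes a program in time* $F$ if, on every input stream, it performs the program's reads and writes in the same order, and those belonging to the first $T$ commands occur by tick $F(T)$.

### 1.2 The Computational Power

A *stack machine* has a finite control and finitely many stacks over a finite alphabet. It cannot copy a stack in one step. Two stacks make a tape, so this is the multitape Turing machine up to a constant factor in time. We use one fact about the power of networks.

**Fact** (Siegelmann & Sontag 1995; Siegelmann 1994). *Every stack machine is simulated by a network with rational weights, using a bounded number of ticks per step and keeping the control state in Boolean neurons.*

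It therefore suffices to prove our upper bounds for stack machines.

### 1.3 Previous Related Work

The closest result is due to Kosaraju (1979). He simulated a fixed number of concatenable double-ended queues (deques) on tapes in real time, strengthening the linear-time simulation of head-to-head jumps by Savitch and Vitányi (1977). There, concatenation consumes its operands, so the stored data grow at most linearly. With copying they can grow exponentially, and we know of no earlier linear bound for that case.

Kaplan and Tarjan (1999) support both copying and concatenation in constant time on a pointer machine; see also (Viennot *et al.* 2025). Such bounds do not transfer to networks in general, as nested lists show. Copying string registers also appear in transducer theory (Douéneau-Tabot, Filiot, & Gastin 2020), where the registers are write-only and the issue is expressive power.

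We borrow several ideas. The walk in Lemma 2 resembles the evaluation of registers by those authors' marble transducers. Lemma 3 uses shared, memoized suspensions in the manner of Okasaki (1998). Proposition 6 adapts an argument of Hennie (1966) for multidimensional tapes; Moore (1998) used related counting arguments for analog recognizers. The exponent $2-1/d$ is also the one for simulating $d$-dimensional tapes (Pippenger & Fischer 1979).

### 1.4 Appending in a Network

**Example 1.1** NEL encodes a binary list $w$ as $q(w)=\sum_i(2w_i+1)4^{-i}$. Hence

$$q(xy)=q(x)+4^{-|x|}q(y).$$

This requires a product of two variable quantities, which a neuron does not compute. Moving the letters one at a time is too slow. A program may repeatedly read a bit and perform either $x:=xy$ or $y:=yx$, producing lists of length exponential in $T$. It may then remove letters from either end, copy what remains, and resume appending. □

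Our compiler exploits the fact that, for the next $t$ commands, a list longer than $t$ behaves like an infinite one. Appending to an infinite list does not change its front. We use this to eliminate the finite variables one at a time.

### 1.5 The Organization of the Paper

Section 2 defines the programs. Section 3 constructs the compiler for flat lists. Section 4 treats separate encodings and nested lists. Section 5 assembles the theorems.

## 2 Syntax of List Programs

Fix a finite alphabet $\Sigma\supseteq\{0,1\}$. A letter has depth 0, and a list of objects of depth $d-1$ has depth $d$. Lists of depth 1 are *flat*.

A program has a finite control and finitely many typed variables. It can read or write a bit, branch on a letter or on the emptiness of a list, take a CAR, and execute the *list commands*

$$x:=\mathrm{nil},\qquad x:=y,\qquad x:=\mathrm{Cons}(a,x),\qquad x:=\mathrm{Cdr}(x),$$
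$$x:=\mathrm{Reverse}(x),\qquad x:=\mathrm{Append}(x,y).$$

APPEND does not destroy $y$, and $y$ may be $x$ itself. We put $\mathrm{Cdr}(\mathrm{nil})=\mathrm{nil}$. Each instruction counts as one command, as in the execution measure of NEL.

A *recipe* $\theta$ is a sequence of list commands on initially empty flat variables, with one variable designated. We write $[\theta]$ for the final value of that variable, and $|\theta|$ for the number of commands plus one. All our recipes use a bounded number of variables.

## 3 Compiling Flat Lists

Constants in this section depend on the alphabet and the number of variables. All storage starts empty, and time bounds hold for every initial segment of a sequence of operations.

### 3.1 Deques

The first lemma is an easy amortized form of Kosaraju's theorem. A *join* replaces the contents $(u,v)$ of two different deques by $(uv,\mathrm{nil})$.

**Lemma 1** *Consider $n$ pushes, pops, clearings and joins on $m$ deques. The sum of $\min(|u|,|v|)$ over all joins is at most $m$ times the number of pushes. A stack machine performs the sequence in $O(n)$ steps.*

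*Proof.* Let $\Phi=\sum_{i<j}\min(\ell_i,\ell_j)$, where the $\ell_i$ are the lengths. A push raises $\Phi$ by less than $m$, and a pop or clearing does not raise it. Since $\min(a+b,c)\le\min(a,c)+\min(b,c)$, a join lowers it by at least $\min(|u|,|v|)$. This proves the first claim.

To join, find the shorter operand by scanning both together, move it onto the longer, and rename. Clearing is charged to the pushes. Finally, a deque is kept as two stacks. When a letter is needed from an empty one, the other is split evenly, and the difference of their heights pays for this. □

### 3.2 Prefixes

**Lemma 2** *Given a recipe $\theta$ and $M\ge1$ in unary, a stack machine finds the first $M$ letters of $[\theta]$, or all of it if it is shorter, in $O(|\theta|+M)$ steps.*

*Proof.* **The circuit.** Keep each variable together with its mirror image, so that REVERSE only exchanges names. One scan then turns $\theta$ into a row of $L=O(|\theta|)$ gates of four kinds:

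- a *source* produces nil or one letter;
- a *trim* removes the first, or the last, letter of a word, if there is one;
- a *join* concatenates two words;
- a *fork* has one input and two equal outputs.

Each wire runs rightward from its producer to at most one consumer. The output wire runs to the right end. A bounded number $W$ of wires pass any point, so wires can be assigned to $W$ tracks. We write the row on a tape and provide one deque per track.

**The walk.** To evaluate a wire, the head walks left along it to its producer. A gate reached for the first time becomes *pending*. Its inputs are evaluated, left operand first, and then the gate is applied and becomes *finished*. A fork passes its value only to the output through which it was reached. If it is later reached through the other output, it copies the value from the first. In each case the wire is now *known*, and the head walks right to its consumer.

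Marks on the gates suffice to direct this walk. The head stays to the left of all pending gates, so a fork is already finished when it is reached a second time.

We maintain the invariant that each known wire passing the head has its value in the deque of its track. A gate not yet reached touches no known wire and can be ignored. A finished gate is undone when crossed leftward, and redone when crossed rightward. For this purpose a trim records the letter it removed. A join records which operand was shorter, and that operand's length in unary. Undoing a fork with two known outputs erases one of them.

Let $c(g)$ be the length of the shorter operand if $g$ is a finished join, the length of the value if $g$ is a fork with two known outputs, and 0 otherwise. Crossing $g$ costs $O(1+c(g))$ tape and deque operations.

**Stopping.** Let $I$ count the letters created by sources and by second outputs of forks, without counting redoing. Once $I\ge M+L$, we evaluate no new wires. The head returns through the pending gates and takes any unevaluated right operand to be nil.

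No known value is longer than $I$. An increase of $I$ therefore at most doubles it or adds one, and at the end $I\le2(M+L)$.

**Correctness.** If the threshold is never reached, the output is $[\theta]$. Otherwise, all values computed before it is reached are exact, and every later one is a prefix of the true value. Indeed, both kinds of trim preserve the prefix relation. A pending join combines either an exact word with a prefix, or a prefix with nil.

Every known wire other than the output is consumed, and the trims remove at most $L$ letters. The output thus has length at least $I-L\ge M$.

**Time.** Each wire is walked at most once in each direction, so each gate is crossed $O(W)$ times. The sum of $c(g)$ over forks is at most $I$. To bound the sum over joins, execute the finished gates once from left to right. This makes $I$ pushes on $O(W)$ deques, so Lemma 1 bounds the sum by $O(WI)$. The total time is $O(L+I)$. □

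### 3.3 Streams

A *stream* is an infinite word. Stream variables start at $0^\infty$ and allow CAR, CDR, assignment, and the operation $\alpha:=[\theta]\alpha$ for a given recipe $\theta$. CONS is a special case of the last operation.

**Lemma 3** *For a fixed number of stream variables, a stack machine performs $n$ operations, whose recipes have total size $R$, in $O(n+R)$ steps.*

*Proof.* A *block* $(\theta,j)$, with $j$ in unary, denotes $[\theta]$ without its first $j$ letters. We keep a full binary tree with one leaf per variable. Its shape is held in the finite control, and each node has a deque of letters and blocks. A variable's value is the concatenation of the deques from its leaf to the root, followed by $0^\infty$.

For $\alpha:=[\theta]\alpha$, push $(\theta,0)$ onto the front of the leaf of $\alpha$. For $\alpha:=\beta$ with distinct variables, give the leaf of $\beta$ two empty children, one for each variable. Then delete the old leaf of $\alpha$, and merge its sibling with its parent by a join.

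For CAR or CDR, find the first nonempty node $\nu$ on the path from the leaf. If there is none, the stream is $0^\infty$. If $\nu$ begins with a block, *open* it as described below and repeat. Otherwise its first letter is the CAR. For CDR, remove this letter from $\nu$ and add it at the back of each node that hangs off the path below $\nu$. The other variables keep their values. Notice that blocks are never duplicated.

To open $(\theta,j)$, apply Lemma 2 with $M=2j+|\theta|$. Replace the block by the letters found in positions $j+1,\dots,M$. If position $M$ exists, put the block $(\theta,M)$ after them. This costs $O(M)$.

When $j=0$, charge this cost to the recipe. Otherwise $j=2j'+|\theta|$ for the preceding block $(\theta,j')$, and so $M\le3j$. Opening that preceding block placed $j-j'\ge j/2$ letters immediately before $(\theta,j)$, in the same deque. All have since been removed from it, each by a different CDR. Charge the opening to these CDRs. No CDR is charged twice, and Lemma 1 completes the proof. □

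### 3.4 Epochs

We now allow a variable to hold an *infinite value*, which is a pair of streams $(\alpha,\beta)$. Think of $\alpha$ as the list read from the left and $\beta$ as the list read from the right. CAR, CDR and CONS act on $\alpha$, and REVERSE exchanges the streams. For finite $u$ with reversal $u^R$, APPEND is given by

$$u\cdot(\alpha,\beta)=(u\alpha,\beta),\qquad(\alpha,\beta)\cdot u=(\alpha,u^R\beta),\qquad(\alpha,\beta)\cdot(\alpha',\beta')=(\alpha,\beta').$$

Add the command $x:=\Omega$, where $\Omega=(0^\infty,0^\infty)$. For every other command, the result is finite exactly when all operands are finite. A finite control can therefore track which variables are finite.

Take $k$ variables, initially all equal to $\Omega$. A command sequence has *rank at most* $f$ if at no time are more than $f$ variables finite. A *server* receives commands one at a time. After each, it reports the first letter, or the emptiness, of every variable.

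**Lemma 4** *For each $f\le k$ there is a stack machine $S_f$ that serves the first $n$ commands of any sequence of rank at most $f$ in $O(n)$ steps.*

*Proof.* For $f=0$, every command is a bounded number of stream operations, and Lemma 3 applies. Suppose $f\ge1$ and that $S_{f-1}$ is given.

The machine $S_f$ works in epochs. Between epochs it holds:

- the streams of the infinite variables, stored by Lemma 3;
- a *scale* $t\ge1$, in unary;
- a sequence $\pi$ of at most $2(k+1)t$ ordinary list commands that, run from empty variables, gives each finite variable its current value.

Initially $t=1$ and $\pi$ is empty.

**Opening an epoch.** Call a variable *short* if it is finite and has length at most $t$. Lemma 2, applied to $\pi$ with $M=t+1$, identifies the short variables and their values.

For every other variable, obtain its first $t$ letters $p$ and the first $t$ letters $q$ of its reversal. If it is finite, use Lemma 2. If it is infinite, remove these letters from its streams, and call the remaining streams *tails*. We can now give the report for the last command of the preceding epoch.

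Give each variable a *model*. The model of a short variable is its value, and the model of any other variable is $(p0^\infty,q0^\infty)$. Let subsequent commands act on the models as well as on the true values. After $j\le t$ commands, each variable satisfies one of the following:

1. Its model is finite and equals its true value.
2. Its model is infinite. Its true value has at least $t-j$ letters, and agrees with the model in the first $t-j$ and the last $t-j$ of them.

This follows by induction on $j$: CDR loses at most one letter of agreement, and the other commands lose none. In particular, at most $f$ models are finite, and the models give correct reports for $j<t$.

**Running an epoch.** If $f$ models are finite at the start, the epoch consists of just the next command.

Otherwise, restart $S_{f-1}$ and load the models into it with $O(t)$ commands. The epoch ends with its $t$-th command, or earlier with a command that makes $f$ models finite. Every command except the last is passed to $S_{f-1}$, which supplies the report. The sequence it receives has rank at most $f-1$.

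In both cases record the commands of the epoch as $\rho$. Call the epoch *cut* if $f$ models are finite at its start or at its end, and *full* otherwise. A full epoch has exactly $t$ commands.

**Closing an epoch: infinite variables.** After $j$ commands, each infinite true value can be written as $(u\gamma,v\delta)$, where $|u|,|v|\ge t-j$ and each of $\gamma,\delta$ is a tail or $0^\infty$. Initially $u=p$ and $v=q$; for $\Omega$ take $u=v=0^t$.

No CDR of the epoch reaches a tail. Each command therefore acts on the words $u,v$ and on the finite values through a bounded number of ordinary list commands. The finite control tracks the choice of $\gamma$ and $\delta$.

Thus every final $u$ and $v$ has a recipe of size $O(t)$ on $O(k)$ variables. It consists of $\pi$, commands that load the words $p,q,0^t$, and the translation of $\rho$. We form the new streams by placing these recipes in front of the appropriate tails, using Lemma 3.

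**Closing an epoch: finite variables.** Read $\Omega$ as nil in $\rho$. This affects no finite value. After a full epoch, replace $\pi$ by $\pi\rho$ and $t$ by $2t$. The bound on the length of $\pi$ is preserved.

After a cut epoch, every finite variable has a finite model. If $f$ models are finite at the end, this follows from the rank bound. If $f$ were finite at the start, then the finite models and finite variables coincided at the start, and they continue to coincide.

All finite values are therefore computed by $\rho$ from the short values alone. Discard $\pi$, and replace it by at most $kt$ CONS commands that build the short values, followed by $\rho$. This has at most $(k+1)t$ commands, so we may replace $t$ by $\lceil t/2\rceil$.

**Time.** An epoch of scale $t$ costs $O(t)$. This includes running and clearing $S_{f-1}$, and the amortized cost of the stream operations. Let epoch $i$ have scale $t_i$ and contain $n_i\ge1$ commands. For both kinds of epoch,

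$$t_{i+1}\le t_i/2+2n_i .$$

Summing, the scales of all epochs opened during the first $n$ commands total at most $4n+2$. □

## 4 The Limits of Compilation

### 4.1 Separate Encodings

A *separate encoding* represents flat lists by points of $[0,1]^m$. A list may have many codes, but a code belongs to only one list. There is a fixed code for nil and a fixed network for each operation. This network starts with the codes of the operands in designated neurons and zeros elsewhere. After a number of ticks determined by those codes, it holds a code of the result. A program is executed by invoking these networks. The encoding of Example 1.1 is of this kind, with $m=1$.

**Proposition 5**

*(a) No separate encoding, even with real weights, performs APPEND in a bounded number of ticks.*

*(b) If the weights and the code of nil are rational, and CONS takes a bounded number of ticks, then some fixed program needs $\Omega(T^2)$ ticks under that encoding.*

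*Proof.* (a) Suppose APPEND takes at most $c$ ticks and uses $N$ neurons. Fix codes for the lists 0 and 1. Let $z_1,\dots,z_p$ be their coordinates together with the weights. A balanced tree of APPENDs gives a code to each of the $2^{2^h}$ binary lists of length $2^h$.

At each tick, $\sigma$ returns 0, 1 or its argument. Each coordinate of such a code is thus the value of a polynomial in $z_1,\dots,z_p$ of degree at most $ch+1$, with nonnegative integer coefficients summing to at most $(N+1)^{ch}$. There are only $2^{O(h^{p+1})}$ tuples of $m$ such polynomials, which is too few for large $h$.

(b) Let $D\ge2$ be a common denominator, and let CONS take at most $c$ ticks. Fix $h$ with $2^h>m(c+h+2)\log_2D$. The program reads $n$ in unary and builds $2^h$ input words of length $n$ by CONS. It concatenates them along a balanced tree, repeating each APPEND $n$ times on the same operands, and then writes a bit. It executes $T=O(n)$ commands.

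Suppose every APPEND, on every input with this $n$, took at most $n$ ticks. The final codes would have common denominator $D^{(c+h)n+1}$. There are fewer than $2^{2^hn}$ such points in $[0,1]^m$, a contradiction. So on some input an APPEND takes more than $n$ ticks, and it is repeated $n$ times. □

### 4.2 Nested Lists: The Lower Bound

**Proposition 6** *For each $d\ge2$ there is a program of depth $d$, without APPEND or REVERSE, that every network with real weights needs time $\Omega(T^{2-1/d})$ to execute.*

*Proof.* The program reads $r$ in unary and stores $r^d$ input bits in a nested list $A$ of shape $r\times\dots\times r$. It then answers queries forever. A query gives $d$ indices in unary. The program follows them through a copy of $A$ by CDR and CAR, and writes the entry. Loading takes $O(r^d)$ commands, and a query takes $O(r)$.

Let the network have $N$ neurons, and let $\Lambda\ge2$ bound $\sum_j|a_{ij}|$ for every $i$. A *rest state* for $A$ is a state just after the last bit of $A$ is read, or just after an answer is written. Call it *fast* if every query from it is answered within $\tau$ ticks.

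Fast rest states for different tables are at distance at least $\Lambda^{-\tau}$ in the maximum norm. Otherwise, give both a query on which the tables differ. By induction, after $s\le\tau$ ticks the distance is below $\Lambda^{s-\tau}\le1$. The Boolean neurons therefore agree, and both runs receive the same input. They give the same answer, a contradiction.

Hence at most $(\Lambda^\tau+1)^N\le\Lambda^{(\tau+1)N}$ tables have a fast rest state. For $\tau=\lfloor r^d/(N\log_2\Lambda)\rfloor-2$, this is less than $2^{r^d}$. Load a table with no fast rest state and ask $r^{d-1}$ queries, each time choosing one that takes more than $\tau$ ticks. The program executes $O(r^d)$ commands, while the network takes $\Omega(r^{2d-1})$ ticks. □

### 4.3 Nested Lists: The Upper Bound

Write $\tilde O$ for bounds that omit factors polynomial in $\log T$.

**Proposition 7** *Every program of depth at most $d$ is executed by a stack machine in $\tilde O(T^{2-1/d})$ steps.*

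*Proof.* We may assume $T$ is known: try successive powers of two, replaying stored input and suppressing output already written.

**Representation.** Store each list as two 2–3 trees, whose leaves spell the list and its reversal. A leaf holds a letter or refers to a list of smaller depth. Nodes are immutable cells with $O(\log T)$-bit addresses.

When a tree exceeds height $H=\lceil\log_2T\rceil+1$, keep only its first subtree of height $H$ and mark the list as *clipped*. Treat a clipped list as an infinite value of Section 3.4, with its two trees as the streams. Each tree has at least $2T$ leaves when the list is clipped, so all observations during $T$ commands remain correct.

Every command now uses a bounded number of joins, clippings and deletions of an end leaf. Only trees of unclipped lists serve as left operands of joins or lose their last leaf.

Arrange the nodes of a tree in rows by height, and use the usual algorithms (Aho, Hopcroft, & Ullman 1974), copying any node that changes. A join concatenates corresponding rows. It reads and replaces at most one node per row, at the junction, and may add a root. A deletion reads and replaces at most two nodes at the relevant end of each row. Clipping removes final parts of rows and the top rows.

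**Fringes.** The *$r$-fringe* of a list consists of the first $2r$ nodes in each row of its trees, and also the last $2r$ if it is not clipped. It includes, recursively, the $r$-fringes of the lists in the leaves so selected. The combined $r$-fringe of the variables has $O(r^d\log T)$ cells.

By the description above, a command reads only the 1-fringe and creates $O(\log T)$ cells. Afterwards, the $(r-1)$-fringe lies within the old $r$-fringe and the new cells.

Given a table of $n$ cells containing the $r$-fringe, we can extract that fringe in $\tilde O(n+r^d)$ steps. Descend row by row, noting that the first or last $2r$ nodes of a row are children of the corresponding nodes above. This takes $O(d\log T)$ batches of address lookups, each done by merge sort.

**Simulation.** For $r$ a power of two, the procedure $\mathrm{Run}(r)$ receives the $r$-fringe, executes $r$ commands, and returns the new cells. If $r=1$, it works directly. Otherwise it does the following twice: extract the $r/2$-fringe, call $\mathrm{Run}(r/2)$, and add the returned cells to its table. Suspended calls are kept on a stack. The cost satisfies $C(r)\le2C(r/2)+\tilde O(r^d)$, so $C(r)=\tilde O(r^d)$.

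Choose $r$ within a factor of two of $T^{1/d}$. Repeatedly extract the $r$-fringe from the table of all $O(T\log T)$ cells, and call $\mathrm{Run}(r)$. There are $\lceil T/r\rceil$ rounds, each costing $\tilde O(T)$. □

For $d=1$ this method loses polylogarithmic factors. Section 3 is needed to remove them.

## 5 Conclusions

We can now state the two theorems. Both concern the programs of Section 2 and the on-line protocol of Section 1.1.

**Theorem 1** *Every program with $k$ flat list variables, using assignment, CAR, CDR, CONS, APPEND and REVERSE, is executed in time $O(T)$ by a multitape Turing machine and by a fixed network with rational weights. The constant depends only on $k$ and the alphabet.*

*Proof.* Every command sequence has rank at most $k$. Start the server $S_k$ of Lemma 4 and set all variables to nil. The program's finite control sends its list commands to the server and takes its CARs and tests from the reports. The result is a linear-time stack machine, to which the Fact applies. □

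Further operations follow at constant cost. For each variable $x$ and each partial function $g$ from $\Sigma$ to $\Sigma$, also maintain the list $g(x)$, which omits the letters on which $g$ is undefined. Each command becomes a bounded number of commands on these lists. This provides MAPCAR of a fixed function, REMOVE of a letter, and LENGTH into a unary counter. Counters are added by APPEND, and SORT is the concatenation of $|\Sigma|$ filtered lists.

**Theorem 2** *Let $d\ge2$. Every program of depth $d$ is executed by a network with rational weights in time $T^{2-1/d}(\log T)^{O(1)}$. Some program of depth $d$ requires time $\Omega(T^{2-1/d})$ on every network, whatever its real weights.*

*Proof.* Combine Propositions 6 and 7 with the Fact. □

Theorem 1 bounds the total time, as the theorem of Siegelmann (1994) does. It does not bound the delay of each individual command, and we leave open whether that delay can be constant. We also leave open the polylogarithmic gap in Theorem 2, and the cost of recursive procedures with list parameters.
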